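\documentclass[9pt,journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vq}{\mathbf{q}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vxi}{\boldsymbol{\xi}}
\newcommand{\valpha}{\boldsymbol{\alpha}}
\newcommand{\mG}{\mathbf{G}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mM}{\mathbf{M}}
\newcommand{\mF}{\mathbf{F}}
\newcommand{\mJ}{\mathbf{J}}
\newcommand{\mR}{\mathbf{R}}
\newcommand{\mW}{\mathbf{W}}
\newcommand{\mX}{\mathbf{X}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}

\title{The Worst-Case Probing Energy Needed to Reveal Strongly Structurally Controllable Network Games}
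\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A planner who probes a few players of a stable, controllable network game can eventually learn who influences whom, but this guarantee does not say how much probing is needed. This paper determines the worst-case cost for linear-quadratic games with $n$ unprobed players and bounded, possibly degenerate, decision noise. We assume that each player exerts total influence at most $\rho<1$. We also assume that the game stays controllable under every reweighting of its links that deletes no link of magnitude at least $a$, where $a<\rho/2$. We first show that the least probing energy that finds these links, without reporting false ones, is $(\rho/a-1)^{n^2/2+O(n)}$ up to a factor polynomial in the number of players. The lower bound covers every adaptive probing law and every estimator, and decaying Gaussian probing attains it. We then show that a known in-degree bound $k$, with $4\le k\le n$, changes the exponent to $\Theta(kn)$. Finally, for $\rho\ge10a$, a quadratic exponent persists when all link weights lie in $[a,5a]$. To our knowledge, earlier finite lower bounds for linear system identification are only exponential in the dimension.
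\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{nterventions} in a population of strategic agents work through the network that connects them. In linear-quadratic network games, both the key players and the best allocation of a subsidy are determined by the interaction matrix \cite{ballester,galeotti}. That matrix usually has to be inferred from behavior \cite{leng}. A planner can make behavior more informative by offering temporary incentives to some players. Incentives are costly, so it matters how much of this probing is required.

Xin, Zhang, Lei, Zhao, and Hong \cite{xin} study such probing under repeated best responses. They assume stability, controllability from the probed players, and bounded i.i.d.\ decision noise. They show that a decaying Gaussian signal and a sparse estimator recover the exact support after an almost surely finite random time. They give no bound on that time, or on the probing energy spent before it. This leaves open how far a better signal or estimator could improve the result.

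Controllability alone allows no uniform answer, because an indispensable link can be arbitrarily weak \cite[Thm.~2]{tp}. Weights can also be tuned so that different routes nearly cancel. A natural way to exclude both defects is to require that controllability follow from the graph for all values of the weights, and that it rely only on links of a minimum size. The first requirement is strong structural controllability \cite{mayeda,jia}.

The literature suggests that the cost should then be exponential in the number of players. Sample complexity is governed by the smallest eigenvalue of a controllability Gramian \cite{jedra,wagenmaker,ito}, which can be exponentially small when few nodes are actuated \cite{pasqualetti,yan}. The closest work to ours is that of Tsiamis and Pappas \cite{tp}. For $N$-dimensional systems with degenerate noise, at inverse-polynomial distance from uncontrollability, they prove a lower bound of order $4^N$ and an upper bound exponential in the controllability index. Similar bounds hold for learning to stabilize when the couplings of the staircase form are bounded below \cite{tzmmp}. Neither hypothesis is stated in terms of links. The graph criteria for strong structural controllability \cite{jia,monshizadeh,maks} are stated in terms of links, but they are qualitative.

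This paper makes three contributions. First, for contractive, strongly structurally controllable games with $n$ unprobed players, we show that the logarithm of the worst-case probing energy is \emph{quadratic} in $n$, and we find its exact leading constant. The signal of \cite{xin} attains this constant, and no adaptive signal improves it. The same formula gives the worst-case control energy. Second, we show that a known in-degree bound $4\le k\le n$ makes the exponent of order $kn$. Both statements hold up to factors polynomial in the number of players. Finally, for a sufficiently large influence budget, we obtain a quadratic exponent with positive weights of comparable size. The lower bounds use noise on a single player, which the assumptions of \cite{xin} allow.

Several ingredients have precedents. Hiding a link in the row of a noisy state that drives no other state comes from \cite{tp}. The exponentially small eigenvalue of a chain with alternating weights is familiar from the Su--Schrieffer--Heeger model \cite{ssh}. Raising an exponentially small number to a linear power is also how Abrams \emph{et al.} \cite{abrams}, using Mignotte's polynomials, obtain small eigenvalue gaps for integer matrices. What we add is the realization of these effects within strong structural controllability, their sparse counterpart, and a matching Gramian bound for every network in the class.

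Section II sets up the model. Section III proves the upper bounds and Section IV the lower bounds. Section V evaluates one bound numerically, and Section VI concludes. The longer proofs are in the appendices.

\section{Problem Formulation}

We use the model of \cite{xin}. There are $N$ players, and player $i$ has payoff $\alpha_ix_i-\frac12x_i^2+\sum_{j\ne i}g_{ij}x_ix_j$. The vector $\valpha$ and the matrix $\mG=[g_{ij}]$, with $g_{ii}=0$, are unknown. Probed and perturbed best responses follow
\begin{equation}\label{eq:model}
\vx_{t+1}=\valpha+\mG\vx_t+\mB\vu_t+\vw_{t+1}.
\end{equation}
The known diagonal $0$--$1$ matrix $\mB$ selects $m\ge1$ probed players, and $n=N-m\ge1$ players are unprobed. The Nash equilibrium is $\vx^*=(\mI-\mG)^{-1}\valpha$, and we assume $\|\vx_0-\vx^*\|\le1$. The noise is i.i.d.\ with zero mean and $\|\vw_t\|\le1$, and is independent of the planner's randomization. Its covariance may be singular. This is the case in which probing matters, since otherwise the noise itself excites every direction.

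Fix constants $a$ and $\rho$ with
\[
0<2a<\rho<1,\qquad \theta:=\rho/a-1>1 .
\]
If $g_{ij}\ne0$, there is a \emph{link} $j\to i$, and $i$ is an out-neighbor of $j$. The link is \emph{strong} if $|g_{ij}|\ge a$ and \emph{weak} otherwise.

A \emph{procedure} chooses each $\vu_t$ from the past actions and a random seed. It stops at an almost surely finite time and reports a set of ordered pairs. The report is \emph{correct} if it contains every strong link and no pair that is not a link. For a game without weak links, this is exact support recovery.

A procedure is \emph{reliable} on a class $\mathcal C$ of matrices if it is correct with probability at least $3/4$ for every $\mG\in\mathcal C$ and all admissible $\valpha$, $\vx_0$, and noise laws. Its \emph{energy} is the supremum of $\mathbb E\sum_t\|\mB\vu_t\|^2$ over the same instances. Let $E^*(\mathcal C)$ be the infimum of the energy over reliable procedures. The number of rounds is not restricted.

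We also use the Gramian $\mW=\sum_{t\ge0}\mG^t\mB(\mG^\top)^t$. The quantity $1/\lambda_{\min}(\mW)$ is the control energy needed to reach the hardest unit state. Coordinate vectors are denoted by $\ve_j$. Constants, including those in $O(\cdot)$ and in ``sufficiently large,'' depend only on $a$, $\rho$, and the decay exponent $\epsilon$ where it appears.

\begin{example}\label{ex:relay}
Let a probed player $p$ drive two groups, starting from rest. The first is a relay $p\to r_1\to r_2\to\cdots$ with weights $a$. In the second, suppose that some weighted sum $y$ of actions obeys $y(t+1)=a\mu\,y(t)+a\,x_p(t)$ with $\mu$ small. Then $y$ agrees with $\sum_{j<\ell}\mu^jx_{r_{j+1}}$ up to an error of order $\mu^\ell$. A noisy player who responds to the difference is hard to tell from one who ignores it. Section IV makes $\mu$ exponentially small in the size of the second group.
\end{example}

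\section{Excitation Bounds and Recovery}

This section shows that probing excites every combination of actions by a definite amount. We then turn that bound into a recovery guarantee.

\subsection{Structural Conditions}

\begin{assumption}\label{as:stable}
Every player $j$ satisfies $\sum_i|g_{ij}|\le\rho$.
\end{assumption}

\begin{assumption}\label{as:ssc}
The pair $(\tilde\mG,\mB)$ is controllable whenever $\tilde\mG$ is obtained from $\mG$ by giving the strong links arbitrary nonzero real weights and the weak links arbitrary real weights.
\end{assumption}

These conditions imply the stability and controllability assumed in \cite{xin}. Let $\cG$ be the class of zero-diagonal matrices satisfying both. Let $\cG_k$ be the subclass with at most $k$ nonzero entries per row, so that $\cG_N=\cG$.

Given a set $S$ of players, say that $j$ \emph{isolates} $i\in S$ if $i$ is the only out-neighbor of $j$ in $S$ and $j\to i$ is strong. The next lemma is a form of the criterion of Jia \emph{et al.} \cite{jia}. We include its short proof.

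\begin{lemma}\label{lem:graph}
Assumption~\ref{as:ssc} holds if and only if every nonempty set $S$ of unprobed players satisfies both of the following.
\begin{itemize}
\item[(i)] Some player isolates a member of $S$.
\item[(ii)] Some player outside $S$ isolates a member of $S$, or some member of $S$ has no out-neighbor in $S$.
\end{itemize}
\end{lemma}
\begin{proof}
By the Popov--Belevitch--Hautus test, uncontrollability means that some $\vq\ne0$, supported on a set $S$ of unprobed players, satisfies $\sum_{i\in S}\tilde g_{ij}q(i)=\lambda q(j)$ for all $j$. Condition (i) rules out $\lambda=0$, and (ii) rules out $\lambda\ne0$.

Conversely, if $j$ isolates no member of $S$, its links into $S$ can be reweighted to sum to zero. If (i) fails, do this for every $j$. If (ii) fails, do it for $j\notin S$, and make the sum equal to one for $j\in S$. In either case the indicator of $S$ is a left eigenvector annihilated by $\mB$.
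\end{proof}

\subsection{A Uniform Excitation Bound}

For $\vq\in\mathbb R^N$, put $\vq_t=(\mG^\top)^t\vq$, so that
\begin{equation}\label{eq:dual}
q_{t+1}(j)=\sum_i g_{ij}\,q_t(i).
\end{equation}
Define $\eta(\vq)=\sup_{t\ge0}\|\mB\vq_t\|_\infty$. This is the largest response of $\vq^\top\vx_t$ to a unit impulse at a probed player. For a polynomial $f$, let $\|f\|_1$ be the sum of the absolute values of its coefficients. The following lemma is proved in Appendix~\ref{app:annih}.

\begin{lemma}\label{lem:annih}
Under Assumptions~\ref{as:stable} and \ref{as:ssc}, let $L=(4/a)^n$. For every set $S$ of $d\ge0$ unprobed players there is a real polynomial
\[
f_S(z)=\prod_{l=1}^d(1-\mu_lz),\quad |\mu_l|\le\frac{\theta^d}{\rho-2a},\quad \|f_S\|_1\le L,
\]
with the following property. If $|q_t(j)|\le\delta$ for all $j\notin S$ and $t\ge\tau$, then $\|f_S(\mG^\top)\vq_\tau\|_\infty\le L\delta$.
\end{lemma}

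\begin{theorem}\label{thm:excite}
Under Assumptions~\ref{as:stable} and \ref{as:ssc}, there is a constant $C>0$ such that every $\vq$ with at most $k\ge1$ nonzero entries satisfies
\[
\|\vq\|_\infty\le\min\bigl\{e^{Cn}\theta^{n^2/4},\ e^{Ckn}\bigr\}\,\eta(\vq).
\]
\end{theorem}
\begin{proof}
Write $\eta=\eta(\vq)$. Let $S_0$ be the set of unprobed players. Delete one player at a time, using Lemma~\ref{lem:graph}(ii), to obtain $S_0\supset S_1\supset\dots\supset S_n=\emptyset$. In a deletion of the \emph{first kind}, the deleted player $i$ is isolated by a player outside the current set. In one of the \emph{second kind}, $i$ has no out-neighbor in the current set.

Suppose that $|q_t(j)|\le\delta$ for all $j$ outside the current set and all $t\ge\tau$. Apply \eqref{eq:dual} to the isolating player in the first case and to $i$ in the second. This gives
\begin{equation}\label{eq:step}
\begin{aligned}
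|q_t(i)|&\le2\delta/a &&\text{for }t\ge\tau &&\text{(first kind)},\\
|q_t(i)|&\le\delta &&\text{for }t\ge\tau+1 &&\text{(second kind)}.
\end{aligned}
\end{equation}
For $S_0$ the hypothesis holds with $\delta=\eta$ and $\tau=0$.

\textit{Step 1: the sparse bound.}
We keep $\tau=0$ throughout. A deletion of the first kind multiplies $\delta$ by $2/a$. A deletion of the second kind with $q(i)=0$ leaves $\delta$ unchanged. If it has $q(i)\ne0$, apply Lemma~\ref{lem:annih} to the current set $S$ and read coordinate $i$. Since $f_S(0)=1$ and $|q_t(i)|\le\delta$ for $t\ge1$, we get $|q(i)|\le2L\delta$. This last case occurs at most $k$ times, so
\[
\|\vq\|_\infty\le(2/a)^n(2L)^k\eta .
\]

\textit{Step 2: polynomials that nearly annihilate $\vq$.}
Now let $\tau$ increase by one at each deletion. By \eqref{eq:step}, $|q_t(j)|\le(2/a)^s\eta$ for $j\notin S_s$ and $t\ge s$. With $f_s:=f_{S_s}$, Lemma~\ref{lem:annih} gives
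\begin{equation}\label{eq:annih}
\|(\mG^\top)^sf_s(\mG^\top)\vq\|_\infty\le L^2\eta,\qquad 0\le s\le n .
\end{equation}

\textit{Step 3: a telescoping B\'ezout identity.}
For a power series $g$, let $[g]_s$ be the sum of its terms of degree less than $s$. Put
\[
\phi_s=[1/f_s]_s,\qquad \psi_s=[1/(f_sf_{s+1})]_{s+1}.
\]
For $0\le s<n$, splitting off the terms of low degree gives
\[
f_s\psi_s=\phi_{s+1}+z^{s+1}\kappa_s,\qquad f_{s+1}\psi_s=\phi_s+z^s\chi_s,
\]
where $\kappa_s,\chi_s$ are polynomials with $\|\kappa_s\|_1,\|\chi_s\|_1\le L\|\psi_s\|_1$. Multiply the first equation by $f_{s+1}$ and the second by $f_s$. Their left sides then agree, so
\[
f_{s+1}\phi_{s+1}-f_s\phi_s=\chi_s\,z^sf_s-\kappa_s\,z^{s+1}f_{s+1}.
\]
Since $\phi_0=0$ and $f_n=\phi_n=1$, summation yields
\begin{equation}\label{eq:bezout}
1=\sum_{s=0}^{n-1}\bigl(\chi_s\,z^sf_s-\kappa_s\,z^{s+1}f_{s+1}\bigr).
\end{equation}

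The product $f_sf_{s+1}$ has at most $2n$ factors $1-\mu z$. Each satisfies $|\mu|\le R_s:=\theta^{n-s}/(\rho-2a)$, and $R_s\ge1$. Comparing coefficients with those of $(1-R_sz)^{-2n}$, we obtain
\[
\|\psi_s\|_1\le\binom{2n+s}{s}R_s^s\le\Bigl(\frac{8}{\rho-2a}\Bigr)^n\theta^{s(n-s)}.
\]
Substitute $z=\mG^\top$ in \eqref{eq:bezout} and apply the result to $\vq$. By Assumption~\ref{as:stable}, $\mG^\top$ does not increase the maximum norm. Hence \eqref{eq:annih} and $s(n-s)\le n^2/4$ give
\[
\|\vq\|_\infty\le2nL^3\Bigl(\frac{8}{\rho-2a}\Bigr)^n\theta^{n^2/4}\eta .\qedhere
\]
\end{proof}

If all deletions are of the first kind, Step 1 gives the bound $(2/a)^n\eta$ for every $\vq$. In the absence of weak links this is the zero forcing condition, which characterizes strong structural controllability when the diagonal is arbitrary \cite{monshizadeh}. A quadratic exponent can therefore arise only when Assumption~\ref{as:ssc} relies on the zero diagonal of a network game.

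\subsection{Recovery Under Decaying Probing}

We use the signal of \cite{xin}, with any fixed $\epsilon\in[0,1)$:
\begin{equation}\label{eq:probe}
\vu_0=0,\qquad \vu_t=t^{-\epsilon/2}\vv_t,\quad \vv_t\sim\mathcal N(0,\mI)\ \text{i.i.d.}
\end{equation}
Let $\Gamma_k=\min\{e^{Cn}\theta^{n^2/4},e^{2Ckn}\}$, the bound of Theorem~\ref{thm:excite} for $2k$ nonzero entries. Set
\[
\Sigma_T=\sum_{t=1}^Tt^{-\epsilon},\qquad
H=\Bigl\lceil\frac{\log(6\Gamma_k/a)}{\log(1/\rho)}\Bigr\rceil=O(n^2).
\]
Algorithm~\ref{alg} estimates the impulse responses by standard correlation analysis \cite{ljung} and fits a matrix to them. Here $\|\cdot\|_{\max}$ is the largest absolute entry. For $k=N$, the fit is a linear program.

\begin{algorithm}
\caption{Recovery From Estimated Impulse Responses}\label{alg}
\begin{algorithmic}[1]
\State Apply \eqref{eq:probe} for $t\le T+H$.
\State For $l=0,\dots,H$, compute
\[
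\hat\mR_l=\frac1{\Sigma_T}\sum_{t=1}^T(\vx_{t+l+1}-\vx_t)(\mB\vu_t)^\top .
\]
\State Among $\mX\in[-1,1]^{N\times N}$ with at most $k$ nonzero entries per row, let $\hat\mG$ minimize $\max_{0\le l<H}\|\hat\mR_{l+1}-\mX\hat\mR_l\|_{\max}$.
\State \textbf{return} the pairs $j\to i$ with $|\hat g_{ij}|>a/2$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
There is a constant $C'$ such that Algorithm~\ref{alg} is reliable on $\cG_k$ whenever $\Sigma_T\ge C'HN^6\Gamma_k^2$. Consequently,
\[
\log E^*(\cG_k)\le2\log\Gamma_k+O(\log N).
\]
\end{theorem}
\begin{proof}
Appendix~\ref{app:upper} proves reliability by applying Theorem~\ref{thm:excite} to the rows of $\mG-\hat\mG$. For the least admissible $T$, the energy is at most $N(C'HN^6\Gamma_k^2+H+1)$, which gives the stated bound.
\end{proof}

\section{Limits of Recovery Under Decision Perturbations}

We now build pairs of games that realize Example~\ref{ex:relay}. A zero-diagonal matrix $\mM$ on players $1,\dots,d$ is called a \emph{core} if it has two properties:
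\begin{itemize}
\item[(C1)] For $j<d$, the link $j\to j+1$ is strong and $j$ has no out-neighbor above $j+1$.
\item[(C2)] For every nonempty $S\subseteq\{1,\dots,d\}$, some player in $\{1,\dots,d\}$ isolates a member of $S$.
\end{itemize}
Place a core on $d\le n-2$ unprobed players. Call the other unprobed players $r_1,\dots,r_{n-d}$ the \emph{relay}, and write $o=r_{n-d}$. Choose a probed player $p$ and add the links
\[
p\to1,\qquad p\to r_1\to r_2\to\dots\to r_{n-d}=o,
\]
all of weight $a$. Any other probed players have no links. Denote the resulting matrix by $\mG_0$.

Take $\vxi\in\mathbb R^d$ with $\xi(j^*)=1$ for some $j^*$, and an integer $0\le\ell\le n-d-2$. Define
\[
c_j=a^{-j}\vxi^\top\mM^j\ve_1,\qquad \gamma=\sup_{j\ge\ell}|c_j|,
\]
\[
\vq=\vxi-\sum_{j=0}^{\ell-1}c_j\ve_{r_{j+1}},
\]
where $\vxi$ is extended by zero outside the core. Let $\vb$ be supported on the core and $r_1,\dots,r_\ell$, with $b(j^*)=0$. The two games are
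\begin{equation}\label{eq:pair}
\mG=\mG_0+\ve_o\vb^\top,\qquad \mG'=\mG+a\,\ve_o\vq^\top .
\end{equation}
The link $j^*\to o$ is absent in $\mG$ and strong in $\mG'$. The next lemma is proved in Appendix~\ref{app:pair}.

\begin{lemma}\label{lem:pair}
Both matrices in \eqref{eq:pair} satisfy Assumption~\ref{as:ssc}. If both also satisfy Assumption~\ref{as:stable}, then $\lambda_{\min}(\mW)\le\gamma^2$ for $\mG$, and
\[
E^*(\{\mG,\mG'\})\ge\frac1{125\gamma^2}.
\]
The energy bound holds already for $\valpha=\vx_0=0$ and one known noise law.
\end{lemma}

Suppose that $\vb=0$ and all $|c_j|\le1$. Then $p$ and each relay player exert influence at most $2a$. Assumption~\ref{as:stable} therefore reduces to
\begin{equation}\label{eq:budget}
\|\mM\ve_j\|_1+a|\xi(j)|\le\rho,\qquad 1\le j\le d .
\end{equation}

Our first core is the \emph{chorded chain}. For even $d\ge4$, its links are
\[
1\rightleftarrows2\rightleftarrows\cdots\rightleftarrows d\qquad\text{and}\qquad d\to d-2 .
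\]
It is a core whenever all links $j\to j+1$ and $2i\to2i-1$ are strong. Property (C1) is immediate. For (C2), if $S$ has an even member, the smallest one, $2i$, is isolated by $2i-1$. Otherwise the largest member, $2i-1$, is isolated by $2i$.

Let $T^*_\epsilon$ be the least deterministic number of rounds of \eqref{eq:probe} after which some estimator is reliable on $\cG$. The next theorem is our main result.

\begin{theorem}\label{thm:main}
Fix $0<2a<\rho<1$ and $\epsilon\in[0,1)$. For all sufficiently large $n$ and every $m\ge1$, each of the quantities
\[
\log E^*(\cG),\qquad \log\sup_{\mG\in\cG}\frac1{\lambda_{\min}(\mW)},\qquad (1-\epsilon)\log T^*_\epsilon
\]
equals
\[
\frac{n^2}{2}\log\Bigl(\frac\rho a-1\Bigr)+O(n+\log N).
\]
\end{theorem}
\begin{proof}
The upper bounds on $E^*$ and $T^*_\epsilon$ follow from Theorem~\ref{thm:upper} and $\Sigma_T\ge T^{1-\epsilon}$. For the Gramian, Theorem~\ref{thm:excite} gives $\vq^\top\mW\vq\ge\eta(\vq)^2\ge\|\vq\|^2/(N\Gamma_N^2)$ for every $\vq$.

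For every large even $d$, Appendix~\ref{app:chain} gives explicit weights that make the chorded chain a core, together with a vector $\vxi$ satisfying \eqref{eq:budget} and
\[
\vxi^\top\mM=a\mu\,\vxi^\top,\qquad \xi(1)=1,\qquad 0<\mu=O(\theta^{-d}).
\]
Then $c_j=\mu^j$. Take $j^*=1$, $\vb=0$, $d=2\lfloor n/4\rfloor$, and $\ell=n-d-2$. Since $d\ell=n^2/4-O(n)$,
\[
\gamma=\mu^\ell\le e^{O(n)}\theta^{-n^2/4}.
\]
Lemma~\ref{lem:pair} gives the first two lower bounds. The third follows because $T$ rounds of \eqref{eq:probe} use energy at most $mT^{1-\epsilon}/(1-\epsilon)$.
\end{proof}

The two hard instances satisfy the stability, controllability, and noise assumptions of \cite[Thm.~4]{xin}. On one of them, the finite recovery time in that theorem therefore exceeds $\theta^{n^2/2-O(n+\log N)}$ with probability at least $1/4$.

In this construction $\mG$ has in-degree at most three, while $\mG'$ has one dense row. It is natural to ask how much the planner gains by knowing that every row is sparse.

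\begin{theorem}\label{thm:sparse}
Fix $0<2a<\rho<1$. There are constants $C_1,C_2>0$ such that, for all sufficiently large $n$, every $m\ge1$, and $4\le k\le n$,
\[
C_1kn\le\log E^*(\cG_k)\le C_2(kn+\log N).
\]
\end{theorem}
\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. For the lower bound we use a layered core in which $\vxi$ is a single coordinate vector. Each trip around the layers multiplies $c_j$ by $\theta^{-\Omega(n)}$. The relay cancels $\Omega(k)$ trips, using one link into $o$ for each. Appendix~\ref{app:sparse} gives the complete proof.
\end{proof}

The preceding constructions use prescribed weights, some of them weak or negative. The last theorem shows that the quadratic exponent needs neither feature, and that the core weights can vary freely within intervals.

\begin{theorem}\label{thm:robust}
Let $\rho\ge10a$, let $d\ge10$ be even, and let $\ell=n-d-2\ge0$. In the chorded chain, give the links $2i\rightleftarrows2i+1$ arbitrary weights in $[4a,5a]$, and all other links arbitrary weights in $[a,2a]$. Then there are $\mG,\mG'\in\cG$ with this core, with all link weights in $[a,5a]$, and with supports that differ in exactly one link, such that
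\begin{equation}\label{eq:robust}
E^*(\{\mG,\mG'\})\ge\frac1{125}\Bigl(\frac{2^{d-6}}{d}\Bigr)^{2\ell}.
\end{equation}
For $d=2\lfloor n/4\rfloor$, the right side is $2^{n^2/2-O(n\log n)}$.
\end{theorem}
\begin{proof}
The only cycles of the core are the two-cycles on consecutive players and the three-cycle on $d-2,d-1,d$. Since $d$ is even, the only cover of all players by disjoint cycles is $(1,2),\dots,(d-1,d)$. Hence $0<|\det\mM|\le(2a)^d$.

Every cycle cover of $d-1$ players consists of the three-cycle and $(d-4)/2$ two-cycles. All nonzero terms in the principal minors of order $d-1$ therefore have the same sign. The term that omits player $1$ has magnitude at least $(4a)^{d-3}a^2$. Thus
\[
|\operatorname{tr}\mM^{-1}|\ge\frac{(4a)^{d-3}a^2}{(2a)^d}=\frac{2^{d-6}}a,
\]
and $\mM$ has a possibly complex eigenvalue $a\mu$ with $|\mu|\le d\,2^{6-d}<1$.

Scale a corresponding left eigenvector so that an entry of largest modulus, at $j^*$, equals one. Let $\vxi$ be its real part. Then $|c_j|\le|\mu|^j$, so $\|\vq\|_\infty\le1$ and $\gamma\le|\mu|^\ell$. Set $b(j)=2a$ for all $j\ne j^*$ in the core and in $\{r_1,\dots,r_\ell\}$. In both games every link into $o$ has weight in $[a,3a]$, and the supports differ only in $j^*\to o$. Each player exerts influence at most $2a+5a+3a\le\rho$, so Lemma~\ref{lem:pair} applies.
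\end{proof}

\section{Numerical Illustration}

These energies are too large to simulate, so we evaluate \eqref{eq:robust} directly. Take $N=100$, $m=1$, $a=0.09$, $\rho=0.9$, $d=54$, and $\ell=43$. All link weights lie between $0.09$ and $0.45$, and both games remain controllable under any nonzero reweighting.

Since $54\cdot2^{-48}<2\cdot10^{-13}$, deciding whether the one disputed link exists takes energy greater than $10^{1000}$. For comparison, a directed path through all $100$ players with the smallest weight $0.09$ attenuates energy by a factor of about $10^{207}$. Attenuation along paths thus accounts for only a small part of the exponent.

\section{Conclusion}

We determined how far finite-time topology recovery can be quantified for contractive, strongly structurally controllable network games with possibly degenerate noise. Up to factors polynomial in $N$, the worst-case probing energy is $(\rho/a-1)^{n^2/2+O(n)}$, and it is $e^{\Theta(kn)}$ under an in-degree bound $4\le k\le n$. Decaying Gaussian probing is optimal at this precision.

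These are worst-case results, and the hard games are not symmetric. The sparse lower bound also uses signed and weak links. The sharp constant in Theorem~\ref{thm:sparse}, and the sharp constant when weak links are forbidden, remain open.

\appendices

\section{}\label{app:annih}
\begin{proof}[Proof of Lemma~\ref{lem:annih}]
For $d=0$, take $f_S=1$. Otherwise, repeated use of Lemma~\ref{lem:graph}(i) orders $S$ as $i_1,\dots,i_d$ and gives players $j_1,\dots,j_d$ such that $j_u$ isolates $i_u$ in $\{i_u,\dots,i_d\}$. Define $d\times d$ matrices $\mF$ and $\mJ$ by $F_{uv}=g_{i_vj_u}$, and $J_{uv}=1$ if $j_u=i_v$ and $J_{uv}=0$ otherwise.

The matrix $\mF$ is lower triangular, with $|F_{uu}|\ge a$ and absolute row sums at most $\rho$. If $\|\mF\vy\|_\infty\le1$, forward substitution gives
\[
|y(u)|\le\frac1a+\theta\max_{v<u}|y(v)|.
\]
Therefore
\[
\|\mF^{-1}\|_\infty\le\frac{1+\theta+\dots+\theta^{d-1}}a\le\frac{\theta^d}{\rho-2a}.
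\]
Set $f_S(z)=\det(\mF-z\mJ)/\det\mF$. The numbers $\mu_l$ are the eigenvalues of $\mF^{-1}\mJ$. They obey the stated bound because $\|\mJ\|_\infty\le1$.

In each row of $\mF-z\mJ$, the absolute values of all coefficients sum to at most $2$. A minor of order $r$ thus has coefficient norm at most $2^r$. Since $|\det\mF|\ge a^d$, we get $\|f_S\|_1\le(2/a)^d\le L$. This also proves the claimed bound for the coordinates outside $S$.

For the coordinates in $S$, let $\vy_t=(q_t(i_v))_{v=1}^d$. Equation \eqref{eq:dual} for $j_1,\dots,j_d$, together with the hypothesis, gives
\[
\|\mF\vy_t-\mJ\vy_{t+1}\|_\infty\le2\delta,\qquad t\ge\tau .
\]
Read $z$ as the forward time shift, and apply the adjugate of $\mF-z\mJ$ to this sequence of residuals. After division by $\det\mF$, the result at time $\tau$ is the restriction of $f_S(\mG^\top)\vq_\tau$ to $S$. Its entries have magnitude at most $a^{-d}\cdot d\,2^{d-1}\cdot2\delta\le L\delta$.
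\end{proof}

\section{}\label{app:upper}
\begin{proof}[Proof of reliability in Theorem~\ref{thm:upper}]
\mbox{}

\textit{Step 1: the impulse responses.}
Set $\vu_t=0$ for $t\le0$, and write
\[
\vx_t-\vx^*=\vy_t+\sum_{j\ge0}\mG^j\mB\vu_{t-1-j}.
\]
The term $\vy_t$ comes from the initial state and the noise. It is independent of the probes, and $\|\vy_t\|_1\le\sqrt N/(1-\rho)$.

The columns of $\hat\mR_l$ and $\mG^l\mB$ indexed by unprobed players vanish. Fix an entry $(i,p)$ of $\Sigma_T\hat\mR_l$ with $p$ probed. The contribution of the $\vy_t$ has mean zero and $L^2$ norm at most $2\sqrt{N\Sigma_T}/(1-\rho)$. The remainder is a linear combination of the sums
\[
Z_{s,p'}=\sum_{t=1}^Tu_{t+s}(p')\,u_t(p),
\]
with coefficients of total absolute value at most $2N/(1-\rho)$.

The sum $Z_{0,p}$ has coefficient $(\mG^l)_{ip}$, mean $\Sigma_T$, and variance at most $2\Sigma_T$. Every other $Z_{s,p'}$ has centered, uncorrelated summands, so its variance is at most $\Sigma_T$. By Minkowski's inequality, each entry of $\hat\mR_l-\mG^l\mB$ has $L^2$ norm at most $5N/((1-\rho)\sqrt{\Sigma_T})$.

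Put $\delta=a/(6(N+1)\Gamma_k)$, and apply Chebyshev's inequality to the $(H+1)N^2$ entries. If $C'$ is large enough, then with probability at least $3/4$,
\begin{equation}\label{eq:good}
\|\hat\mR_l-\mG^l\mB\|_{\max}\le\delta,\qquad 0\le l\le H .
\end{equation}

\textit{Step 2: the interaction matrix.}
Assume \eqref{eq:good}. For each feasible $\mX$, the matrices $\hat\mR_{l+1}-\mX\hat\mR_l$ and $(\mG-\mX)\mG^l\mB$ differ entrywise by at most $(N+1)\delta$. Since $\mG$ is feasible,
\[
\|(\mG-\hat\mG)\mG^l\mB\|_{\max}\le2(N+1)\delta=\frac a{3\Gamma_k},\qquad l<H .
\]
Let $\vq^\top$ be a row of $\mG-\hat\mG$. It has at most $2k$ nonzero entries, and $\|\vq\|_\infty\le2$. For $l\ge H$ we have $\|\vq_l\|_\infty\le2\rho^H\le a/(3\Gamma_k)$. Thus $\eta(\vq)\le a/(3\Gamma_k)$, and Theorem~\ref{thm:excite} gives $\|\vq\|_\infty\le a/3$. Thresholding at $a/2$ then gives a correct report.
\end{proof}

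\section{}\label{app:pair}
\begin{proof}[Proof of Lemma~\ref{lem:pair}]
\mbox{}

\textit{Step 1: controllability.}
We check Lemma~\ref{lem:graph} for a nonempty set $S$ of unprobed players, in either game.

For (i), if $o\in S$, then $r_{n-d-1}$ isolates $o$. If $o\notin S$ and $S$ meets the core, use (C2). Otherwise $S$ lies in the relay and omits $o$, and each member is isolated by its predecessor.

For (ii), if $S$ meets the relay, its last relay member has no out-neighbor in $S$. Otherwise let $j$ be the smallest member of $S$. By (C1), it is isolated by $j-1\notin S$, or by $p$ if $j=1$.

\textit{Step 2: the disputed signal.}
Player $o$ has no out-neighbors, and $q(o)=q(p)=0$. In either game, $\mG^{j+1}\ve_p$ equals $a\mM^j\ve_1$ on the core. On $r_1,\dots,r_\ell$ it equals $a^{j+1}\ve_{r_{j+1}}$ if $j<\ell$, and zero otherwise. Hence
\begin{equation}\label{eq:tail}
\vq^\top\mG^{j+1}\ve_p=\begin{cases}0,&j<\ell,\\ a^{j+1}c_j,&j\ge\ell.\end{cases}
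\end{equation}
Since $a<1/2$, this sequence has absolute sum at most $\gamma$. So $\vq^\top\mW\vq\le\gamma^2$, and $\|\vq\|\ge1$ gives the Gramian bound.

Now take $\valpha=\vx_0=0$ and $\vw_t=\omega_t\ve_o$, where the $\omega_t$ are i.i.d.\ with density $\varphi(\omega)=\cos^2(\pi\omega/2)$ on $[-1,1]$. The actions of all players other than $o$ are the same deterministic functions of past probes in both games. Given the past, the two laws of $x_o(t+1)$ are translates of $\varphi$ whose centers differ by $a\Delta_t$, where $\Delta_t=\vq^\top\vx_t$. By \eqref{eq:tail} and Young's convolution inequality, every history satisfies
\begin{equation}\label{eq:young}
\sum_t\Delta_t^2\le\gamma^2\sum_t\|\mB\vu_t\|^2 .
\end{equation}

\textit{Step 3: testing.}
We use Le Cam's two-point method with the Hellinger affinity \cite{tsybakov}. Consider a procedure that, in both instances, is correct with probability at least $3/4$ and has expected energy at most $E$. We may assume $10\gamma^2E<1$, since otherwise the claim is immediate.

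Choose $T$ so that under $\mG'$ the procedure stops by time $T$ with probability at least $19/20$. Abort it with an empty report if it has not stopped by $T$, or just before its total energy would exceed $20E$. Use zero probes after stopping or aborting. By Markov's inequality, the modified procedure reports $j^*\to o$ with probability at least $0.65$ under $\mG'$. Under $\mG$ this probability is at most $0.25$. The two laws of the seed and the data up to time $T$ are thus at total variation distance at least $0.4$.

The function $\sqrt\varphi$ is absolutely continuous on $\mathbb R$, and its derivative has squared $L^2$ norm $\pi^2/4$. It follows that
\[
\int\sqrt{\varphi(\omega)\varphi(\omega-s)}\,d\omega\ge1-\frac{\pi^2s^2}8 .
\]
The conditional affinity $A_t$ of the two laws of $x_o(t+1)$ is therefore at least $1-\Delta_t^2/2$. By \eqref{eq:young}, on every history all $A_t$ are positive and $\prod_tA_t\ge1-10\gamma^2E$.

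The geometric mean of the two conditional densities, divided by $A_t$, is again a conditional density. For a fixed seed, the product of these densities integrates to one. The affinity $A$ of the two joint laws is the expectation of $\prod_tA_t$ under that product, averaged over the seed. Hence $A\ge1-10\gamma^2E$. Total variation distance is at most $\sqrt{2(1-A)}$, so $0.16\le20\gamma^2E$.
\end{proof}

\section{}\label{app:chain}
\begin{proof}[Construction for Theorem~\ref{thm:main}]
Let $d=2h$ be large and put $\vartheta=\theta-1/d$. Then $\vartheta\ge(1+\theta)/2$ and $\vartheta^d\ge\theta^d/4$. For $1\le i<h$, define
\[
\beta_i'=\vartheta-\vartheta^{-i},\qquad y_1=1,\qquad y_{i+1}=\beta_i'y_i+\vartheta^{-i}.
\]
Induction gives $y_i\ge1$, and hence $\beta_i'y_i\le y_{i+1}\le\vartheta y_i$. The product $\prod_{i\ge1}(1-\vartheta^{-i-1})$ is bounded below by a constant $c>0$, so
\[
c\,\vartheta^{i-1}\le y_i\le\vartheta^{i-1}.
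\]
Let $\mu$ be the positive root of $y_h\mu^2+y_{h-1}\mu=\vartheta^{1-h}$. Then $\mu\le\vartheta^{1-h}/y_{h-1}=O(\theta^{-d})$. Put $\beta_i=\vartheta-\mu^2y_i\vartheta^i$. We have $\mu^2y_i\vartheta^i=O(\theta^{-d})$ and $\mu y_i=O(\theta^{-d/2})$. For large $d$, therefore,
\begin{equation}\label{eq:slack}
1\le\beta_i\le\vartheta,\qquad \mu y_i\le1/d .
\end{equation}

Give $2i\to2i+1$ the weight $a\beta_i$, give $2i+1\to2i$ the weight $a\beta_i'$, and give every other link of the chorded chain the weight $a$. By \eqref{eq:slack}, this is a core. For $1\le i\le h$, set
\[
\xi(2i-1)=(-1)^{i-1}\vartheta^{1-i},\qquad \xi(2i)=(-1)^{i-1}\mu y_i .
\]
After division by $\pm a$, the coordinates of $\vxi^\top\mM=a\mu\,\vxi^\top$ read as follows, where $1\le i<h$:
\begin{align*}
j&=1: & \mu y_1&=\mu,\\
j&=2i+1: & \mu y_{i+1}-\beta_i'\mu y_i&=\mu\vartheta^{-i},\\
j&=2i: & \vartheta^{1-i}-\beta_i\vartheta^{-i}&=\mu^2y_i,\\
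j&=d: & \vartheta^{1-h}-\mu y_{h-1}&=\mu^2y_h .
\end{align*}
They hold by the definitions of $y_1$, $y_{i+1}$, $\beta_i$, and $\mu$, respectively.

Finally, divide the left side of \eqref{eq:budget} by $a$. The result is $2$ for $j=1$ and $1+\beta_i'+\vartheta^{-i}=1+\vartheta$ for $j=2i+1$. By \eqref{eq:slack}, it is at most $1+\vartheta+1/d$ for even $j$. Each value is at most $1+\theta=\rho/a$.
\end{proof}

\section{}\label{app:sparse}
\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:sparse}]
\mbox{}

\textit{Step 1: the network.}
Put $D=k-2\ge2$, $\nu=\lfloor n/10\rfloor\ge3$, and $h=\lceil\log_D\nu\rceil$. Take a rooted tree with ordered layers $0,\dots,h$, where layer $j$ has $\lceil\nu/D^{h-j}\rceil$ players. Layer $0$ is the root, and layer $h$ consists of $v_1,\dots,v_\nu$.

Each layer is at most $D$ times as large as the preceding one. We can therefore assign parents so that:
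\begin{itemize}
\item each player has at most $D$ children;
\item the first player of each layer $j\ge1$ is a child of the first player of layer $j-1$;
\item $v_\nu$ has the same parent as $v_1$.
\end{itemize}
Each non-root tree player links to its parent. The weight is $a\theta^{1-i}$ for $v_i$, and $a$ for the other layers. The root links to $v_\nu$ with weight $a$.

For each pair of consecutive players in a layer, add a \emph{tie} player that links to both. Its weights are $(a,-a)$ in layers below $h$, and $(a,-a\theta)$ on the pair $(v_i,v_{i+1})$.

Number the players in the following order:
\begin{enumerate}
\item the first players of layers $h,h-1,\dots,0$, and then $v_\nu$;
\item the remaining tree players, by increasing layer and position, each immediately preceded by the tie joining it to its predecessor in the layer;
\item the tie on $(v_{\nu-1},v_\nu)$.
\end{enumerate}
Each tie receives a link of weight $a$ from the player numbered just before it, which is always a tree player. This defines $\mM$, and player $1$ is $v_1$.

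There are at most $2\nu+h+1$ tree players, and $h+1$ fewer ties. Since $h+1\le\nu$, we have $d\le5\nu\le n/2$. Every in-degree is at most $D+2=k$, also after adding $p\to v_1$.

\textit{Step 2: $\mM$ is a core.}
Each player except the last has a strong link to the next one in the order. Every other link goes to a parent or a tie target that appears earlier. This proves (C1).

For (C2), let $S$ be nonempty. If $S$ contains part but not all of a layer, a tie of that layer isolates a member. If $S$ contains all of layer $j<h$, use the first player of layer $j+1$, whose only link is strong and goes to layer $j$. If $S$ contains all of layer $h$, use the root. Otherwise $S$ consists of ties, and each is isolated by the player numbered just before it.

\textit{Step 3: the coefficients $c_j$.}
Let $j^*$ be the root and $\vxi=\ve_{j^*}$. The root exerts influence $a$, the other tree players at most $2a$, and the ties at most $a+a\theta=\rho$. Thus \eqref{eq:budget} holds.

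Apply $\mM^\top/a$ repeatedly to $\vxi$. At each step the two contributions to a tie cancel. After $j<h$ steps we obtain the indicator of layer $j$. After $h$ steps we obtain $\sum_i\theta^{1-i}\ve_{v_i}$, and after $h+1$ steps we obtain $\theta^{1-\nu}\vxi$. Reading the coordinate $v_1$ gives
\[
c_{h+i(h+1)}=\theta^{-(\nu-1)i},\qquad i\ge0,
\]
and all other $c_j$ vanish.

\textit{Step 4: the choice of $\ell$.}
Take $\vb=0$ and
\[
K=\min\Bigl\{D,\Bigl\lfloor\frac n{3(h+1)}\Bigr\rfloor\Bigr\},\qquad \ell=K(h+1).
\]
Then $\ell\le n/3\le n-d-2$ and $\gamma=\theta^{-(\nu-1)K}$. The vector $\vq$ has $K+1$ nonzero entries, so $o$ has in-degree $K+2\le k$ in $\mG'$. Both games therefore lie in $\cG_k$.

For $2\le D\le n$ and $n\ge4$ we have $D/\log D\le n/\log n$. Hence
\[
h+1\le\frac{3\log n}{\log D}\le\frac{3n}D .
\]
So $n/(3(h+1))$ is at least $D/9$, and it is at least one for large $n$. It follows that $K\ge D/18\ge k/36$. Lemma~\ref{lem:pair} now gives
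\[
\log E^*(\cG_k)\ge2(\nu-1)K\log\theta-\log125\ge C_1kn .\qedhere
\]
\end{proof}

\end{document}
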